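\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}
\newcommand\ket[1]{| #1 \rangle}
\newcommand\bra[1]{\langle #1 |}

\begin{document}
\title{\bf Quantum Incentives in Strategic Games from Finite Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p$ be a correlated equilibrium of an $n\times n$ game with payoffs in $[0,1]$, and suppose that the players receive the state $\sum_s\sqrt{p(s)}\ket{s}$ instead of a sample from $p$. Using tensor powers of two specially designed games, Zhang showed that a local quantum operation can raise a player's payoff from $\tilde O(1/\log n)$ to $1-\tilde O(1/\log n)$, and can multiply it by $n^{0.585\ldots}$.
\begin{enumerate}
\item We give a short proof of a stronger statement. The equilibrium is the incidence matrix of a finite projective space, and the operation comes from its polar decomposition. For every $n\ge7$, one such equilibrium lets the payoff rise from below $2/\sqrt n$ to above $1-2/\sqrt n$, and another lets it grow by a factor above $n/8$.
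\item Both bounds have the right order. On these states the additive gain is at most $1-1/\sqrt{2n}$, and the factor is at most $n$, as Zhang showed.
\end{enumerate}
We also include self-contained proofs, along known lines, of the rest of Zhang's main theorem and of his separation for exact correlation generation.
\end{abstract}

\section{Introduction}
\subsection{Game theory}
In a correlated equilibrium \cite{Aum74}, a referee draws a joint strategy from a public distribution and privately tells each player her own part, and nobody profits from ignoring this advice. When the parts are independent, we have a Nash equilibrium \cite{Nas51}.

All the equilibria constructed in this paper belong to one game, the \emph{coordination game} $G_n$. Each of two players names an element of $[n]=\{1,\ldots,n\}$. Both get $1$ if they agree and $0$ otherwise. Advice in this game can be stable and yet almost worthless. If the advice $i$ leaves $k$ equally likely possibilities for the other player's move, and $i$ is among them, then obeying is optimal but pays only $1/k$.

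\subsection{Quantum games}
Early work on quantum games \cite{EWL99,Mey99} concentrated on small examples. Zhang \cite{Zha12} introduced a model suited to games of growing size. The referee distributes a quantum state, each player may process her share, and a measurement in the computational basis determines the moves. The standard quantum version of a distribution $p$ is $\ket{\psi(p)}=\sum_s\sqrt{p(s)}\ket s$. Measuring it gives back $p$, but a player holding a share of it has more ways to deviate.
\begin{quote}
\emph{If $p$ is a classical equilibrium, how profitable can these new deviations be?}
\end{quote}

\subsection{Our results}
\subsubsection{Increase of payoff}
Write $u_1(\rho)$ for Player 1's expected payoff on the state $\rho$, and call a game \emph{normalized} if its payoffs lie in $[0,1]$. Zhang's main theorem \cite[Theorem 1.1]{Zha12} has two parts. The first gives a correlated equilibrium $p$ of a normalized $n\times n$ game such that a local operation on $\ket{\psi(p)}$ raises $u_1$ from $\tilde O(1/\log n)$ to $1-\tilde O(1/\log n)$, where $\tilde O$ suppresses powers of $\log\log n$. It also gives one for which $u_1$ is multiplied by $n^{\log_23-1}=n^{0.585\ldots}$. The second part finds the exact extremes when any state with diagonal $p$ is allowed. We prove the following stronger form.

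\begin{Thm}\label{thm:main}
\begin{enumerate}
\item For every $n\ge7$, there are a correlated equilibrium $p$ of $G_n$ and a local unitary operation $\Phi_1$ with
\begin{equation}\label{eq:add}
u_1(\ket{\psi(p)})<\frac2{\sqrt n}\qquad\text{and}\qquad u_1(\Phi_1(\ket{\psi(p)}))>1-\frac2{\sqrt n}.
\end{equation}
There are also such $p$ and $\Phi_1$ with
\begin{equation}\label{eq:mult}
\frac{u_1(\Phi_1(\ket{\psi(p)}))}{u_1(\ket{\psi(p)})}>\frac n8 .
\end{equation}
\item For every $n$, there are a Nash equilibrium $p$ of $G_n$, a state $\rho$ with $\rho_{ss}=p(s)$ for all $s$, and a local unitary operation $\Phi_1$ with $u_1(\rho)=1/n$ and $u_1(\Phi_1(\rho))=1$. In any normalized $n\times n$ game, on any state whose diagonal is a correlated equilibrium, no local operation increases $u_1$ by more than $1-1/n$ or by a factor of more than $n$.
\end{enumerate}
\end{Thm}
The factor $n/8$ exceeds $n^{\log_23-1}$ once $n\ge150$. A remark in Section~\ref{sec:superposition} recovers Zhang's factor at the small sizes as well.

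Zhang's proof of Part 1 starts with a lemma on tensor products of equilibria. The additive bound then uses a $2\times2$ example whose parameter is tuned against the number of tensor factors, followed by asymptotic estimates. The multiplicative bound uses a second family of examples, with its own measurement and an optimization over its size.

Our proof replaces these steps with one observation. Give Player 2 a random hyperplane of a finite projective space, and give Player 1 a random point on it. A point lies on many hyperplanes, so it tells Player 1 little. In $\ket{\psi(p)}$, however, she holds the uniform superposition of all points of the hyperplane. Any two hyperplanes meet in the same number of points, so the Gram matrix of these superpositions is a combination of the identity and the all-one matrix. Its least eigenvalue is a lower bound on her chance of naming the hyperplane. Projective planes give \eqref{eq:add}, and binary spaces give \eqref{eq:mult}.

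Zhang left open the gap between the two parts of his theorem. Theorem~\ref{thm:main} already shows that the largest factor on states $\ket{\psi(p)}$ is $\Theta(n)$. The next result, which is not needed for Theorem~\ref{thm:main}, shows that the largest additive gain on them is $1-\Theta(1/\sqrt n)$.

\begin{Thm}\label{thm:upper}
For every correlated equilibrium $p$ of a normalized $n\times n$ game and every local operation $\Phi_1$,
\[
u_1(\Phi_1(\ket{\psi(p)}))-u_1(\ket{\psi(p)})\le1-\frac1{\sqrt{2n}}.
\]
\end{Thm}

\subsubsection{Correlation generation}
The other theorem in Zhang's introduction concerns two parties who must sample a joint distribution from a shared seed, using local operations only. We include a direct proof for completeness.

\begin{Thm}[{\cite[Theorem 1.2]{Zha12}}]\label{thm:corr}
For every $n\ge1$, there is a distribution on pairs of $2^n$-bit strings that can be generated from one EPR pair, but whose exact generation from a classical seed needs a seed of size at least $n$.
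\end{Thm}

\subsection{More related work}
Wei and Zhang characterized quantum correlated equilibria and bounded the gain on a given state by certain eigenvalues \cite{WZ11}. They also studied gains on states without discord \cite{WZ15}. We know of no earlier simplification or improvement of Part 1 of Zhang's theorem.

Our tools are standard. The unitary we use implements the square-root, or ``pretty good'', measurement \cite{HW94,EF01}. The Gram matrix identity is the one in Bose's proof of Fisher's inequality \cite{Bos49}. Recovering a hidden set from a superposition is a familiar task in quantum algorithms \cite{BV97,CSV07}. The closest instance is due to Roetteler \cite{Roe16}, who uses the two-valued spectrum of difference sets, including those given by projective hyperplanes, to solve hidden shift problems. What we add is the use of these designs as correlated equilibria, together with Theorem~\ref{thm:upper}. In hindsight, Zhang's multiplicative base case is a design too, with the complements of single points as its blocks.

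The Fourier example and the averaging argument for Part 2 of Theorem~\ref{thm:main} are Zhang's. Our proof of Theorem~\ref{thm:corr} is the usual zero-pattern argument for the nonnegative rank of distance matrices (see \cite{BL09}), written in terms of seeds, and we claim no novelty for it. Shitov \cite{Shi16} has obtained that separation with much shorter outputs, by deeper methods.

\subsection*{Organization}
Section~\ref{sec:pre} fixes the model. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:lemma}--\ref{sec:general}, and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. Section~\ref{sec:corr} proves Theorem~\ref{thm:corr}, and Section~\ref{sec:open} lists some questions.

\section{Preliminaries, quantum model, and notation}\label{sec:pre}
We write $I$ for the identity matrix and $J$ for the all-one matrix. The notation $X\succeq Y$ means that $X-Y$ is positive semidefinite.

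\subsection{Classical equilibria}
An $n\times n$ game is a pair of payoff matrices $A=[a_{ij}]$ and $B=[b_{ij}]$, where Player 1 chooses $i$ and Player 2 chooses $j$. A distribution $p=[p_{ij}]$ is a \emph{correlated equilibrium} (CE) if
\[
\sum_jp_{ij}a_{ij}\ge\sum_jp_{ij}a_{i'j}\quad\text{for all }i,i',\qquad
\sum_ip_{ij}b_{ij}\ge\sum_ip_{ij}b_{ij'}\quad\text{for all }j,j'.
\]
A \emph{Nash equilibrium} is a CE that is a product distribution. For $G_n=(I,I)$, the conditions say that each $p_{ii}$ is a largest entry of its row and of its column.

Let $\pi_j=\sum_ip_{ij}$ be Player 2's marginal. In a CE that pays $u$ to Player 1, no rule for replacing her advice pays more than $u$. In particular, the rule ``always play $i$'' gives
\begin{equation}\label{eq:const}
\sum_ja_{ij}\pi_j\le u\qquad\text{for every }i.
\end{equation}

\subsection{Quantum strategies}
The players share a state $\rho$ on $\mathbb C^n\otimes\mathbb C^n$, and Player 1's payoff is
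\[
u_1(\rho)=\sum_{i,j}a_{ij}\bra{ij}\rho\ket{ij}.
\]
A \emph{local operation} $\Phi_1$ is a completely positive trace-preserving map on the first register. It leaves the reduced state of the second register unchanged. Applying $\Phi_1$ and then measuring the first register amounts to a POVM $\{E_i\}_{i\in[n]}$, that is, a family with $E_i\succeq0$ and $\sum_iE_i=I$.

\section{Quantum incentives at classical equilibria}
\subsection{From a matrix to an equilibrium and a deviation}\label{sec:lemma}
All three examples in Theorem~\ref{thm:main} come from the following lemma.

\begin{Lem}\label{lem}
Let $m\le n$ and $r>0$. Let $M$ be a complex $m\times m$ matrix such that $|M_{ij}|\le|M_{ii}|=1$ for all $i,j$, every column has squared norm $k$, and $M^\dagger M\succeq rI$. Put
\[
\ket{\psi_M}=\frac1{\sqrt{mk}}\sum_{i,j\in[m]}M_{ij}\ket i\ket j .
\]
Then measuring $\ket{\psi_M}$ gives a CE of $G_n$ with payoff $1/k$, and a unitary on Player 1's register raises her payoff to at least $r/k$.
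\end{Lem}
\begin{proof}
The measured distribution is $p_{ij}=|M_{ij}|^2/(mk)$ on $[m]\times[m]$, and zero elsewhere. Its first $m$ diagonal entries equal its maximum $1/(mk)$. So $p$ is a CE, with payoff $1/k$.

Let $R=(M^\dagger M)^{1/2}$ and $U=R^{-1}M^\dagger$. Then $UU^\dagger=I$ and $UM=R$. The eigenvalues of $R$ are at least $\sqrt r$, hence so are its diagonal entries. Player 1 applies $U$, extended by the identity on the unused strategies. This changes the amplitudes to $R_{ij}/\sqrt{mk}$, and her payoff to $\sum_iR_{ii}^2/(mk)\ge r/k$.
\end{proof}

\subsection{The quantum superposition mapping: lower bounds}\label{sec:superposition}
\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
Let $q$ be a power of $2$ and let $d\ge3$. The \emph{points} and \emph{hyperplanes} of $\mathbb F_q^d$ are its subspaces of dimension $1$ and $d-1$. A subspace of dimension $t$ contains $(q^t-1)/(q-1)$ points. So the whole space, one hyperplane, and the intersection of two distinct hyperplanes contain, respectively,
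\[
m=\frac{q^d-1}{q-1},\qquad k=\frac{q^{d-1}-1}{q-1},\qquad\lambda=\frac{q^{d-2}-1}{q-1}
\]
points. Dually, there are $m$ hyperplanes, and each point lies on $k$ of them. Every regular bipartite graph of positive degree has a perfect matching \cite{Kon16}, so we can number the points and hyperplanes so that point $i$ lies on hyperplane $i$.

Let $M_{ij}=1$ if point $i$ lies on hyperplane $j$, and $M_{ij}=0$ otherwise. Then $M$ has unit diagonal, and
\[
M^\dagger M=(k-\lambda)I+\lambda J\succeq q^{d-2}I .
\]
Since $M$ is nonnegative, $\ket{\psi_M}=\ket{\psi(p)}$ for its measured distribution $p$. Whenever $m\le n$, Lemma~\ref{lem} therefore shows that $p$ is a CE of $G_n$ and that a local unitary raises the payoff on $\ket{\psi(p)}$
\[
\text{from}\quad\frac1k\quad\text{to at least}\quad\frac{q^{d-2}}k .
\]

For \eqref{eq:add}, take $d=3$ and the largest $q$ with $m=q^2+q+1\le n$. The payoff rises from $1/(q+1)$ to at least $1-1/(q+1)$. By maximality, $n<4q^2+2q+1<4(q+1)^2$, so $1/(q+1)<2/\sqrt n$.

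For \eqref{eq:mult}, take $q=2$ and the largest $d$ with $m=2^d-1\le n$. The payoff is multiplied by at least $2^{d-2}>n/8$. Both choices are possible because $n\ge7$.
\end{proof}

\paragraph{Remark (small sizes).}
Zhang's construction gives the factor $n^{\log_23-1}=(9/4)^t$ at $n=4^t$. We reach this for every $t\ge1$. For $t\ge3$, the proof above gives $4^{t-1}\ge(9/4)^t$. For $t\le2$, we evaluate $R$ exactly. Suppose that all row and column sums of $M$ are $k$ and that $M^\dagger M=rI+\lambda J$. Then $R$ has eigenvalue $k$ on the all-one vector and $\sqrt r$ on its orthogonal complement. So the factor in Lemma~\ref{lem} is
\[
R_{11}^2=\Big(\frac{k+(m-1)\sqrt r}{m}\Big)^2 .
\]
For $t=2$, the binary space with $(m,k,r)=(15,7,4)$ gives $(7/3)^2>(9/4)^2$. For $t=1$, Zhang's base case, which is the $4\times4$ matrix $J$ minus a cyclic shift, has $(m,k,r)=(4,3,1)$ and gives $9/4$. Finally, a player can realize any factor between $1$ and the one obtained by applying $U$ only with a suitable probability.

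\subsection{General mappings and their extremal properties}\label{sec:general}
\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
Apply Lemma~\ref{lem} to $M=[\omega^{ij}]_{i,j\in[n]}$, where $\omega$ is a primitive $n$-th root of unity. Here $m=k=r=n$, so the payoff on $\rho=\ket{\psi_M}\bra{\psi_M}$ rises from $1/n$ to $1$. The measured CE is uniform, hence a Nash equilibrium.

For the upper bounds, let the diagonal of $\rho$ be a CE with payoff $u$. Let $p'$ and $u'$ be the distribution and the payoff after a local operation. Player 2's marginal is unchanged, so $p'_{ij}\le\pi_j$. By \eqref{eq:const},
\[
u'=\sum_{i,j}a_{ij}p'_{ij}\le\sum_i\sum_ja_{ij}\pi_j\le nu .
\]
Hence also $u'-u\le(1-1/n)u'\le1-1/n$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{The quantum superposition mapping: a matching upper bound}\label{sec:upper}
We estimate the sum of Player 1's conditional states in two ways. If her classical advice is uninformative, nonnegativity of the amplitudes forces this sum to be long. If a measurement serves her well, it must be short.

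\medskip
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u$ and $1-\epsilon$ be the payoffs before and after $\Phi_1$, and put $\delta=u+\epsilon$. The gain is $1-\delta$, so we must show that $2n\delta^2\ge1$. Let $\{E_i\}$ be the POVM given by $\Phi_1$, and define
\[
\ket{v_j}=\sum_i\sqrt{p_{ij}}\ket i,\qquad\ket z=\sum_j\ket{v_j},\qquad F_j=\sum_ia_{ij}E_i .
\]
Then $\|v_j\|^2=\pi_j$ and $0\preceq F_j\preceq I$. Also $\sum_j\bra{v_j}(I-F_j)\ket{v_j}=\epsilon$.

\emph{Upper bound on $\|z\|$.} Inequality \eqref{eq:const} gives $\sum_j\pi_jF_j\preceq uI$. We apply Cauchy--Schwarz to the forms $F_j$ and $I-F_j$, and then to the sums over $j$:
\begin{align*}
\|z\|^2&=\sum_j\bra zF_j\ket{v_j}+\sum_j\bra z(I-F_j)\ket{v_j}\\
&\le\sum_j\sqrt{\pi_j\bra zF_j\ket z}+\|z\|\sum_j\sqrt{\bra{v_j}(I-F_j)\ket{v_j}}
\ \le\ \|z\|\big(\sqrt{nu}+\sqrt{n\epsilon}\big).
\end{align*}
Thus $\|z\|^2\le2n\delta$.

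\emph{Lower bound on $\|z\|$.} For each $i$, let $j(i)$ maximize $p_{ij}$, and put $w=\sum_ip_{i,j(i)}$. Since $z_i=\sum_j\sqrt{p_{ij}}$,
\[
1=\sum_{i,j}p_{ij}\le\sum_i\sqrt{p_{i,j(i)}}\,z_i\le\sqrt w\,\|z\|.
\]
To bound $w$, let $c_j=\max_ia_{ij}$. No operation pays more than $\sum_j\pi_jc_j$, so $\sum_j\pi_j(1-c_j)\le\epsilon$. On advice $i$, Player 1 could play a best reply to $j(i)$. As $p$ is a CE and payoffs are nonnegative,
\[
u\ge\sum_ip_{i,j(i)}c_{j(i)}\ge w-\sum_{i,j}p_{ij}(1-c_j)\ge w-\epsilon .
\]
So $w\le\delta$, and altogether $1\le w\|z\|^2\le2n\delta^2$.
\end{proof}

\section{Separating classical and quantum correlation generation}\label{sec:corr}
A classical seed is a pair of finite random variables, one held by Alice and one by Bob. Its \emph{size} is the average of their bit lengths. Each party computes an output from its own part of the seed and from private randomness.

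\medskip
\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Let $N=2^{2^n}$, and let $\ket{\phi_x}=\cos(\pi x/N)\ket0+\sin(\pi x/N)\ket1$ for $0\le x<N$. Since the $N$-th roots of unity sum to zero, the operators $\frac2N\ket{\phi_x}\bra{\phi_x}$ form a POVM. If both parties apply it to the EPR pair $(\ket{01}-\ket{10})/\sqrt2$, they obtain
\[
p(x,y)=\frac2{N^2}\sin^2\frac{\pi(x-y)}N,
\]
which vanishes exactly when $x=y$.

Suppose that a classical seed generates $p$. Let $T_x$ be the set of values of Alice's part on which she outputs $x$ with positive probability. If $x\ne y$, then $p(x,y)>0$. So some seed value $(a,b)$ of positive probability has $a\in T_x$ and lets Bob output $y$. Since $p(y,y)=0$, we have $a\notin T_y$. The $N$ sets $T_x$ are therefore distinct, and Alice's part takes at least $\log_2N=2^n$ values. By symmetry, so does Bob's. Each part thus has at least $n$ bits.
\end{proof}

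\section{Concluding remarks and open problems}\label{sec:open}
For normalized $n\times n$ games with $n\ge7$, the largest additive gain on a state $\ket{\psi(p)}$ with $p$ a CE lies between $1-4/\sqrt n$ and $1-1/\sqrt{2n}$. The largest factor lies between $n/8$ and $n$. Two questions remain.
\begin{enumerate}
\item {\bf (Constants)} What are the correct leading constants in these two ranges?
\item {\bf (Extremal games)} Zhang asked whether $A=I$ always attains the maximum incentive. It attains the correct order of the factor, and of the distance of the additive gain from $1$. Is it exactly optimal?
\end{enumerate}

\end{document}
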